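# THE LIMIT OF THE SPLITTING-RELAXED PROJECTION METHOD CAN REQUIRE TWO TURING JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's splitting-relaxed projection method for the split feasibility problem combines half-space relaxations with an Armijo-type rule. It converges weakly to $x^*=\lim_n P_Sx_n$, where $S$ is the solution set. We determine how far this description can be made effective when the data are computable and the constraint functions have computable gradients. The limit is always computable from the second Turing jump $0''$. In infinite dimensions, with the rule evaluated exactly, it can have degree $0''$ even if $S$ is a unit segment. No computable sequence then converges to it, even weakly. We characterize the interior points of the segment that occur as limits. A second construction, in which $S$ is not prescribed, attains $0''$ with constant steps and also applies to Yang's relaxed CQ algorithm.

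**Key Words and Phrases:** Split feasibility problem, relaxed projection, Armijo rule, computable analysis, Turing jump.

**2020 Mathematics Subject Classification:** 47J25, 65J15, 03D78, 90C25.

## 1. Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [3] asks for a point of
$$S=\{x\in C: Ax\in Q\},\tag{1.1}$$
which we assume to be nonempty. Here $C=\{c\le0\}$ and $Q=\{q\le0\}$, with $c$ and $q$ convex.

Byrne's CQ algorithm [2] projects onto $C$ and $Q$. Yang [15] replaced these sets by half-spaces, keeping a constant step that depends on $\|A\|$. Qu and Xiu [9] removed this dependence by an Armijo-type rule. Wang [13] combined such a rule with Tseng's splitting [12] and proved that his iterates converge weakly to
$$x^*=\lim_{n\to\infty}P_Sx_n.\tag{1.2}$$

Formula (1.2) identifies the limit only through a second limiting process. It is natural to look for a more effective description, at least when $S$ is a simple known set. Turing jumps measure how much is possible: $0'$ computes exactly the limits of computable sequences of numbers, and $0''$ computes exactly the iterated double limits.

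The closest earlier results that we know are the following. Neumann [8] showed that iterations of computable nonexpansive operators need not have computable rates, and he placed the projection onto the fixed point set at the level of one jump. A Picard iteration on an interval whose limit is a noncomputable number of Specker's type [11] is given in [6]. That limit is computable from $0'$. Kreuzer [7] showed that $0''$ is needed to find weak cluster points of arbitrary bounded computable sequences in $\ell^2$, but his sequences are not generated by a projection method. Moreover, the individual coordinates of the weak limit of any computable sequence are computable from $0'$.

In this paper we study Wang's method for computable data with computable gradients. We show in Theorem 3.5 that two jumps always suffice, and that one suffices if the convergence is strong. Our main result, Theorem 3.6, concerns the case where $S$ is a unit segment in $\ell^2$. A number $t\in(0,1)$ is the position of the limit for some such problem if and only if it has a $0'$-computable approximation of bounded variation. In particular, a single coordinate of $x^*$ can have degree $0''$. For runs with computable steps and nonvanishing gradients, the same characterization holds without the oracle. In this sense the exact Armijo rule costs precisely one jump. Theorem 3.8 shows that, when $S$ is not prescribed, the second jump also occurs without any backtracking.

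## 2. Preliminaries

All spaces are separable and have a fixed orthonormal basis. A *rational vector* is a finite rational combination of basis vectors. We use the standard notions of computability [10, 14].

A vector is *$X$-computable* if an algorithm with oracle $X$ produces, for each $k$, a rational vector within $2^{-k}$ of it in norm. For sequences, one algorithm must serve all terms. A map is *computable* if an algorithm turns approximations of the argument into approximations of the value. We write $0'$ for the halting problem and $0''$ for the halting problem relative to $0'$. A vector has *degree $0''$* if it is $0''$-computable and its approximations compute $0''$.

We call a function *admissible* if it is convex and Fréchet differentiable, it and its gradient are computable, and the gradient is bounded on bounded sets.

A real number is *$X$-d.c.e.* if it is the limit of an $X$-computable rational sequence $(t_k)$ with $\sum|t_{k+1}-t_k|<\infty$. Without an oracle we say *d.c.e.*; these are the weakly computable numbers of [1]. A *$\Sigma_2$ number* is the supremum of a bounded $0'$-computable rational sequence. Every $\Sigma_2$ number is $0'$-d.c.e.

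The set Fin of programs with finite domain is enumerable relative to $0'$ and Turing equivalent to $0''$ [10]. Hence
$$t_{\rm Fin}=\sum_{k\in{\rm Fin}}4^{-k-1}\in(0,1)\tag{2.1}$$
is a $\Sigma_2$ number of degree $0''$.

**Lemma 2.1** (Zheng–Weihrauch [16]). *A real number is a $\Sigma_2$ number if and only if it is the lower limit of a computable rational sequence.*

**Lemma 2.2.** *Let $t$ be $0'$-d.c.e. and let $\eta>0$ be rational. There are a rational $z_0$, a computable rational sequence $(r_j)_{j\ge0}$ with $0<|r_j|\le\eta$, and a set $J$ with computably enumerable complement such that*
$$t=z_0+\sum_{j\in J}r_j,\qquad \sum_{j\in J}|r_j|\le\eta .$$
*If $t$ is d.c.e., then $J$ can be taken decidable.*

*Proof.* Discard initial terms of $(t_k)$ so that its variation is at most $\eta$, and put $z_0=t_0$. By Shoenfield's limit lemma [10], there is a computable rational array $\Delta(k,s)$ such that, for each $k$, we have $\Delta(k,s)=t_{k+1}-t_k$ for all large $s$.

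Let $j$ enumerate the pairs $(k,s)$. Set $r_j=\Delta(k,s)$ if $0<|\Delta(k,s)|\le\eta$, and $r_j=\eta$ otherwise. Put $j\in J$ if $\Delta(k,s)\ne0$ and $s$ is the least index from which $\Delta(k,\cdot)$ is constant. Failure of this condition has a finite witness, and each nonzero increment of $(t_k)$ is counted exactly once. In the d.c.e. case, take $\Delta$ independent of $s$. □

The next lemma iterates the usual regularized maximum.

**Lemma 2.3.** *Let $(g_k)_{k\ge0}$ be admissible functions, computable together with their gradients uniformly in $k$. Suppose that $|g_k(0)|$ and $\sup\|\nabla g_k\|$ are at most $K2^{-k}$ for some integer $K$. Let $(d_k)$ be computable with $0<d_{k+1}\le d_k/2$. Then there is an admissible $G\ge0$ such that $G\ge g_k$ for all $k$, and:*

(i) *if $g_k(x)\le-d_k$ for all $k$, then $G(x)=0$;*

(ii) *if $g_k(x)\le g_n(x)-2d_{\min\{k,n\}}$ for all $k\ne n$, then $G=g_n$ near $x$.*

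*Proof.* The function
$$M_d(a,b)=\max\{a,b\}+\frac{(d-|a-b|)_+^2}{4d}$$
is convex and $C^1$. Its partial derivatives are nonnegative and have sum one. Define $G_N^N=0$ and $G_n^N=M_{d_n}(g_n,G_{n+1}^N)$ for $n<N$. Since $|G_n^{N+1}-G_n^N|\le|g_N|+d_N/4$, the limits $G_n=\lim_NG_n^N$ exist and are uniformly computable. Each $G_n$ is convex and $K2^{-n}$-Lipschitz, and
$$G_n=M_{d_n}(g_n,G_{n+1}),\qquad 0\le\sup_{k\ge n}g_k\le G_n\le\sup_{k\ge n}g_k+d_n/2 .\tag{2.2}$$

Put $G=G_0$. Unfolding $N$ levels gives $G(x)=F_N(x,G_N(x))$, where $F_N$ is $C^1$ and its last partial derivative lies in $[0,1]$. The computable map $V_N(x)=\nabla_xF_N(x,G_N(x))$ therefore satisfies
$$\limsup_{y\to x}\frac{|G(y)-G(x)-\langle V_N(x),y-x\rangle|}{\|y-x\|}\le K2^{-N}.$$
Thus $(V_N)$ converges uniformly, with error at most $K2^{-N}$, and its limit is the Fréchet gradient of $G$. So $G$ is admissible.

In case (i), every $G_n^N(x)$ is zero. In case (ii), (2.2) gives $G_{n+1}(x)<g_n(x)-d_n$, so $G_n=g_n$ near $x$. For $k=n-1,\dots,0$ in turn, $g_k(x)<G_{k+1}(x)-d_k$, so $G_k=G_{k+1}$ near $x$. □

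**Lemma 2.4.** *Let $(\ell_n)$, $(\gamma_n)$ and $(\nu_n)$ be computable sequences of affine functions (with their gradients), positive numbers and integers, respectively. Let $(x_n)$ be a bounded sequence, not necessarily computable, with*
$$\ell_n(x_n)\ge\gamma_n,\qquad \ell_n(x_k)\le0\ \ (k>n),\qquad \ell_n(x_k)\le-\gamma_n\ \ (k\ge\nu_n).\tag{2.3}$$
*Then there is an admissible $c_0\ge0$ that equals a positive multiple of $\ell_n$ near $x_n$, for every $n$, and satisfies*
$$\bigcap_n\{\ell_n\le-\gamma_n\}\subseteq\{c_0=0\}\subseteq\bigcap_n\{\ell_n\le0\}.$$

*Proof.* After rescaling $\ell_n$ and $\gamma_n$, we may assume that $\|\nabla\ell_n\|\le1$ and that $|\ell_n|\le1$ on a ball about $0$ containing $(x_k)$. We may also assume that $(\nu_n)$ increases and $\nu_n>n$. Set
$$\pi_0=1,\quad \pi_{n+1}=\pi_n\gamma_n/2,\quad g_n=\pi_n\ell_n,\quad d_n=2^{-n-1}\pi_{\nu_n}.$$
Then $g_n(x_n)\ge2\pi_{n+1}$ and $2d_n\le\pi_{\nu_n}\le\pi_{n+1}$.

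If $k>n$, then $g_k(x_n)\le\pi_{n+1}$. If $k<n<\nu_k$, then $g_k(x_n)\le0$ and $g_n(x_n)\ge2d_k$. If $n\ge\nu_k$, then $g_k(x_n)\le-2d_k$. So Lemma 2.3(ii) applies at every $x_n$, and we take $c_0=G$. The inclusions follow from Lemma 2.3(i) and from $G\ge g_n$. □

Finally we recall the rotation by many small projections that underlies the examples of Genel–Lindenstrauss [4] and Hundal [5]. Let $b,b'$ be orthonormal, let $N\ge2$, and put $\vartheta_i=i\pi/(2N)$. The *$N$-step turn from $b$ to $b'$* consists of the successive projections onto the half-spaces
$$\langle b,x\rangle\sin\vartheta_i-\langle b',x\rangle\cos\vartheta_i\le0,\qquad i=1,\dots,N.\tag{2.4}$$
Suppose that the initial component in the plane of $b,b'$ is $Rb$, with $R>0$. After $i$ steps it is
$$R\cos^i\vartheta_1\,(b\cos\vartheta_i+b'\sin\vartheta_i).$$
Each inequality in (2.4), once imposed, remains true for the rest of the turn. Each step has length at least $1/N$ times the current radius in this plane. The final component is $R\cos^N\vartheta_1\,b'$, and $\cos^N\vartheta_1\ge1-2/N$.

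## 3. Limits of the relaxed projection method

Fix computable numbers $\sigma>0$ and $\beta,\theta\in(0,1)$, and put
$$\mu=\sqrt{1-\theta},\qquad \varepsilon=\sqrt\theta/\mu,\qquad \kappa=\beta(1-\beta).$$
A *computable problem* consists of admissible functions $c,q$, an operator $A$ such that $A$ and $A^*$ are computable, and a computable vector $x_0$, with $S\neq\emptyset$.

**Algorithm 3.1** (Wang [13]). Given $x_n$, let $\xi_n=\nabla c(x_n)$, $\zeta_n=\nabla q(Ax_n)$, and
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\zeta_n,y-Ax_n\rangle\le0\}.$$
Put $f_n=A^*(I-P_{Q_n})A$. Let $\tau_n$ be the first $\tau$ among $\sigma,\sigma\beta,\sigma\beta^2,\dots$ for which $y=P_{C_n}(x_n-\tau f_n(x_n))$ satisfies
$$\tau\|f_n(x_n)-f_n(y)\|\le\mu\|x_n-y\|.\tag{3.1}$$
With $y_n$ the accepted point, set
$$x_{n+1}=P_{C_n}\bigl(y_n-\tau_n(f_n(y_n)-f_n(x_n))\bigr).$$

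**Remark 3.2.** By [13, Theorem 3.4 and its proof], $\|x_n-z\|$ is nonincreasing for each $z\in S$, the sequence $(x_n)$ converges weakly to some $x^*\in S$, and (1.2) holds in norm. A run that reaches $S$ is constant from then on.

**Remark 3.3.** Call a run *nondegenerate* if $\xi_n\ne0$ and $\zeta_n\ne0$ for all $n$. In such a run the projections are given by computable formulas, so only the comparison (3.1) can fail to be effective. In particular, a nondegenerate run is computable whenever $(\tau_n)$ is.

We shall need to evaluate three kinds of iterations.

**Lemma 3.4.** *Suppose that $C_n$ and $D$ are half-spaces not containing $x_n$, and that $\sigma f_n=\rho(I-P_D)$ with $0<\rho\le1$. Put $a=x_n-P_Dx_n$ and $v=x_n-P_{C_n}x_n$.*

(i) *If $\rho=1$, $\langle a,v\rangle\ge0$ and $\|a\|\le\mu\|v\|$, then $\tau_n=\sigma$ and $x_{n+1}=x_n-v$.*

(ii) *If $\rho\le\mu$ and $a\perp v$, then $\tau_n=\sigma$ and $x_{n+1}=x_n-v-\rho(1-\rho)a$.*

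(iii) *Let $\rho=1$, $a\perp v$ and $\varepsilon\|a\|=(1+\delta)\|v\|$, where $0\le\delta\le1-\beta$. If $\delta=0$, then $\tau_n=\sigma$ and $x_{n+1}=x_n-v$. If $\delta>0$, then $\tau_n=\sigma\beta$ and $x_{n+1}=x_n-v-\kappa a$.*

*Proof.* In (i), the first trial point is $y=x_n-a-\lambda v$, with $\lambda=1-\langle a,v\rangle/\|v\|^2\in[0,1]$. It lies in $D$, so $\sigma(f_n(x_n)-f_n(y))=a$. It also lies in $C_n$, so $\|x_n-y\|\ge\|v\|$. Hence (3.1) holds, and $x_{n+1}=P_{C_n}(x_n-\lambda v)=x_n-v$.

Now let $a\perp v$, and write $\lambda=\rho\tau/\sigma\in(0,1]$ for a trial step $\tau$. Then $y=x_n-\lambda a-v$ and $\tau(f_n(x_n)-f_n(y))=\lambda^2a$. The test becomes
$$\lambda^4\|a\|^2\le\mu^2(\lambda^2\|a\|^2+\|v\|^2),$$
and acceptance gives $x_{n+1}=x_n-v-\lambda(1-\lambda)a$. This proves (ii).

In (iii) the test reads $\lambda^4\le(1-\theta)\lambda^2+\theta(1+\delta)^{-2}$. For $\lambda=1$ it holds exactly when $\delta=0$. For $\lambda=\beta$ it holds because $(1+\delta)^{-1}\ge\beta$. □

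Let $e$ denote the first basis vector of $\mathcal H$. We begin with the upper bounds.

**Theorem 3.5.** *Let $x^*$ be the weak limit of Algorithm 3.1 on a computable problem.*

(i) *The vector $x^*$ is $0''$-computable. If $x_n\to x^*$ in norm, then it is $0'$-computable.*

(ii) *If $S=[0,1]e$ and $x^*=te$, then $t$ is $0'$-d.c.e. If in addition $(x_n)$ is computable, then $t$ is d.c.e.*

(iii) *If $(x_n)$ is computable, then $\|x^*\|^2$ is a $\Sigma_2$ number.*

*Proof.* Suppose that we have an oracle-free program for $x_n$. The questions whether $\xi_n=0$, whether $\zeta_n=0$, and whether a given trial step passes (3.1) are comparisons of computable numbers, so $0'$ decides them. Finitely many answers yield an oracle-free program for $x_{n+1}$. Thus $0'$ computes a sequence of programs for the $x_n$.

We next compute $d(x)=\operatorname{dist}(x,S)$, using half-spaces and weak compactness in the spirit of [8]. Let $\mathcal L$ be the family of rational convex combinations of the tangent affine functions of $c$ and $q\circ A$ at rational vectors. We claim that, for $r\ge0$,
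$$d(x)>r\iff \ell(x)>r\|\nabla\ell\|\ \text{ for some }\ell\in\mathcal L.\tag{3.2}$$
The right side implies the left because every $\ell\in\mathcal L$ is nonpositive on $S$. Conversely, suppose that the closed ball $B(x,r)$ misses $S$. At each of its points, one of the tangent functions is positive. By weak compactness, the maximum of finitely many of them has a positive minimum on the ball. By the minimax theorem, so does some convex combination, whose coefficients can be made rational. This proves (3.2).

By (3.2), $0'$ computes $d(x)$ from a program for $x$. For rational $\delta>0$, it can then find a rational vector $y$ with $d(y)<\delta$ and $\|x-y\|<d(x)+\delta$. Such a vector satisfies
$$\|y-P_Sx\|\le\delta+\|P_Sy-P_Sx\|\le\delta+\sqrt{(d(x)+2\delta)^2-d(x)^2}.$$
Hence $(P_Sx_n)$ is $0'$-computable. The oracle $0''$ finds a Cauchy modulus for this sequence, so it computes $x^*$ by (1.2). If the convergence is strong, then $d(x_n)\to0$, and the Fejér estimate $\|x_n-x^*\|\le2d(x_n)$ lets $0'$ compute $x^*$. This proves (i).

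For (ii), the identity $2\langle x_n,e\rangle=\|x_n\|^2-\|x_n-e\|^2+1$ and Remark 3.2 show that $(\langle x_n,e\rangle)$ has bounded variation. It remains to approximate its $n$th term by a rational within $2^{-n}$.

For (iii), the coordinates of $x^*$ are uniformly $0'$-computable, and $\|x^*\|^2$ is the supremum of the partial sums of their squares. □

**Theorem 3.6.** *Let $\mathcal H=\mathcal K=\ell^2$ and $t\in(0,1)$.*

(a) *There is a computable problem with $S=[0,1]e$ on which Algorithm 3.1 converges weakly to $te$ if and only if $t$ is $0'$-d.c.e.*

(b) *There is such a problem with a nondegenerate run and computable $(\tau_n)$ if and only if $t$ is d.c.e.*

*In both cases the problem can be chosen so that $C=S$, the operator $\sqrt\sigma A$ is an isometric embedding, and the run is nondegenerate.*

*Proof.* Necessity follows from Theorem 3.5(ii) and Remark 3.3. For sufficiency, we prescribe a sequence, construct $c$ and $q$, and check that the algorithm generates this sequence.

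The idea is as follows. The function $c$ carries a vector of length about $4$ through the coordinate axes. At the $j$th axis, one piece of $q$ can exchange a little of this length for a displacement $r_j$ along $S$. Usually this piece is hidden below another piece, whose effect is cancelled by Tseng's correction. It is uncovered, for one iteration, exactly when a certain test (3.1) has held with equality.

*Step 1. Constants.* Put
$$L=2/\mu>2,\qquad\Gamma=2L+\varepsilon+3,\qquad o=(\Gamma,\Gamma,2\Gamma).$$
Let $\varphi(v)=\exp(v-4)$ on $[3,5]$, extended by its tangent lines outside this interval. It is increasing, convex, Lipschitz and $C^1$, and $\varphi(1)<-1/3$. Choose a rational $\eta>0$ with $\eta\le\mu/16$, $2\eta<\min\{t,1-t\}$, and
$$1+\kappa/8\le(1+\kappa/4)\varphi(v)\le1+3\kappa/8\qquad(|v-4|\le3\eta).\tag{3.3}$$

Take $z_0$, $(r_j)$ and $J$ from Lemma 2.2. Put $\delta_j=(1-\beta)2^{-k}$ if $j$ first appears at time $k$ in an enumeration of the complement of $J$, and $\delta_j=0$ if $j\in J$. The real sequence $(\delta_j)$ is computable.

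Define $\rho_j\in(0,1/2)$, $\Lambda_j>0$ and $N_j$ by
$$\rho_j(1-\rho_j)=2|r_j|,\qquad \frac{2}{2+\Lambda_j^2}=\rho_j,\qquad N_j=\lceil2^{j+4}/\eta\rceil .$$
Then $\rho_j\le4\eta\le\mu$. Finally, put $h_{-1}=1$ and choose a computable sequence of positive rationals with
$$h_j\le\frac{\mu h_{j-1}^2}{4\Gamma N_j(1+\Lambda_j)}\qquad(j\ge0).\tag{3.4}$$

*Step 2. The sequence.* Write $\mathcal H=\mathbb R\times\mathbb R^3\times\ell^2$, with points $x=(z,w,u)$. Thus $e$ is the direction of $z$. Let $b_j$ be the direction of the coordinate $u_j$, for $j\ge0$. The sequence proceeds in stages $j=0,1,\dots$, and in stage $j$ we use the local coordinates
$$s=(s_1,s_2,s_3)=w/h_j-o .$$
Stage $j$ starts at the point with
$$z=z_0+\sum_{i\in J,\ i<j}r_i,\qquad s=0,\qquad u=(-h_0,\dots,-h_{j-1},R_j,0,\dots),$$
where $R_0=4$ and the later $R_j$ are produced by the moves below. In particular, $x_0$ is computable. Put $\omega_j=0$ if $j\in J$, and $\omega_j=\kappa(1+\delta_j)\in[\kappa,1/2]$ otherwise.

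Stage $j$ has $N_j+4$ moves. To each move $x_n\mapsto x_{n+1}$ we attach an affine function $\ell_n$, called its *cut*. Coordinates that are not mentioned do not change.

- **(M1)** The cut is $s_1+\varepsilon$, and $s$ becomes $(-\varepsilon,-\omega_j,0)$.
- **(M2)** The cut is $s_2+s_3+2L$, and $s$ becomes $(-\varepsilon,-L-\omega_j/2,-L+\omega_j/2)$.
- **(M3)** The cut is $s_3-s_2+2L$, and $s$ becomes $(-\varepsilon,0,-2L)$. If $j\in J$, we also add $r_j$ to $z$ and subtract $|r_j|$ from $u_j$.
- **(M4)** We perform the $N_j$-step turn from $b_j$ to $b_{j+1}$. The cuts are the left sides of (2.4).
- **(M5)** The vector $w$ becomes $h_{j+1}o$, and $u_j$ changes from $0$ to $-h_j$. The cut is $\ell_n(x)=\langle x_n-x_{n+1},x-x_{n+1}\rangle$.

The cut of (M5) involves only $w$ and $u_j$, whose values before and after that move do not depend on $J$. Hence $(\ell_n)$ is a computable sequence. Note that $x_{n+1}$ is the projection of $x_n$ onto $\{\ell_n\le0\}$, except in (M1) with $j\notin J$ and in (M3) with $j\in J$.

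Since $\sum_{j\in J}|r_j|\le\eta$ and $\sum_j8/N_j\le\eta$, all the $R_j$ and all radii in the turns lie in $[4-2\eta,4]$. Also $|z-z_0|\le\eta$ throughout, so $z\in[0,1]$. In stage $j$, the entries of $w$ are positive, $w_1\ge h_j$, and $\|w\|\le4\Gamma h_j\le h_{j-1}\le1$. Thus $(x_n)$ is bounded and converges weakly to $x^\circ+te$, where
$$x^\circ=\bigl(0,0,(-h_j)_{j\ge0}\bigr).$$

Put $T=x^\circ+[0,1]e$. From the start of stage $j+1$ on, and also on $T$, the local coordinates of stage $j$ satisfy
$$\|s+o\|\le1,\qquad u_j=-h_j,\qquad u_{j+1}\ge-h_{j+1}.\tag{3.5}$$

*Step 3. The function $c$.* We verify (2.3) for the cuts of stage $j$. At their own starting points, the cuts of (M1)–(M5) are at least $\varepsilon$, $L$, $L$, $3/N_j$ and $h_j^2$, respectively.

The cuts of (M1)–(M4) are nonpositive for the rest of the stage. After the stage, (3.5) shows that those of (M1)–(M3) are at most $-1$. Those of (M4) are then at most
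$$-h_j/N_j+h_{j+1}\le-h_j/(2N_j).$$

The $w$-part of the gradient of the cut of (M5) is
$$h_j(\Gamma'-\varepsilon,\ \Gamma',\ 2\Gamma'-2L),\qquad\Gamma'=\Gamma(1-h_{j+1}/h_j)\ge\Gamma-1.\tag{3.6}$$
Its entries exceed $h_j$, and the third exceeds the second. No later move changes $u_j$. Each later move either increases no entry of $w$ or displaces $w$ in the direction $(0,1,-1)$. So this cut, which vanishes just after (M5), never increases afterwards. The next move (M1) lowers it by at least $\varepsilon h_jh_{j+1}$.

These bounds are computable from $j$, so (2.3) holds. Let $c_0$ be given by Lemma 2.4. The inequalities $\ell_n\le-\gamma_n$ pass to the weak limit. Since no cut involves $z$, they hold on all of $T$. Hence $c_0=0$ on $T$.

Let $(\psi_i)$ list the affine functions
$$-z,\quad z-1,\quad -w_1,\quad -w_2,\quad -w_3,\quad -u_j-h_j,\quad h_j(u_j+h_j)-5w_1\qquad(j\ge0).$$
They are nonpositive on $T$ and at every $x_n$. For the last family, this holds because $u_j+h_j\le5$ and $w_1\ge h_j$ through stage $j$, while $u_j=-h_j$ afterwards. Put
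$$c=c_0+\sum_i2^{-i}(\psi_i)_+^2 .$$
This function is admissible and vanishes on $T$. The added sum and its gradient vanish at each $x_n$. Therefore the half-space that $c$ defines at $x_n$ is
$$C_n=\{\ell_n\le0\}.\tag{3.7}$$

Suppose that $c(x)\le0$. The cuts of (M1) and (M2) give $w_1\le\Gamma h_j$ and $w_2+w_3\le3\Gamma h_j$ for all $j$. Together with $\psi_i(x)\le0$, this forces $w=0$, $u_j=-h_j$ and $z\in[0,1]$. Hence $C=T$.

*Step 4. The function $q$.* Write $\mathcal K=\mathcal H\times\mathbb R$, with points $(x,p)$, and put $Ax=\sigma^{-1/2}(x,0)$. In the local coordinates of stage $j$, define
$$\begin{aligned}
g_{j,0}&=2(L+1)(s_2+1+\delta_j),\\
g_{j,1}&=s_3+L+1,\\
g_{j,2}&=(1+\kappa/4)\,\varphi\bigl(u_j-\operatorname{sgn}(r_j)(z-z_0)+\Lambda_jp\bigr).
\end{aligned}$$
We evaluate these functions at $(x_n,0)$, where $x_n$ starts a move of stage $j$. The argument of $\varphi$ is at most $4+\eta$, and at (M3) it is at least $4-3\eta$. Using (3.3), we obtain the following table.

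| move | $g_{j,0}$ | $g_{j,1}$ | $g_{j,2}$ | largest |
|---|---|---|---|---|
| (M1), (M2) | $\ge\frac32(L+1)$ | $L+1$ | $\le1+3\kappa/8$ | $g_{j,0}$ |
| (M3), $j\notin J$ | $<0$ | $\ge1+\kappa/2$ | $\le1+3\kappa/8$ | $g_{j,1}$ |
| (M3), $j\in J$ | $<0$ | $1$ | $\ge1+\kappa/8$ | $g_{j,2}$ |
| (M4), (M5) | $\ge2(L+1)$ | $<0$ | $\le1+3\kappa/8$ | $g_{j,0}$ |

In each row, the largest value is at least $1$ and exceeds the other two by at least $\kappa/8$.

Now consider the functions of the other stages at the same point. For $k<j$, (3.5) gives $g_{k,i}\le-1/3$. The same bound holds on $T\times\{0\}$ for all $k$. For $k>j$, the bounds $\|w\|\le1$ and $u_k\le4$ give
$$h_k^2g_{k,i}\le\Gamma h_k\le h_j^2/4 .$$

We apply Lemma 2.3 to
$$g_{3j+i}=h_j^2g_{j,i},\qquad d_{3j+i}=2^{-i-4}\kappa h_j^2\qquad(i=0,1,2).$$
Its size conditions hold because $h_j(1+\Lambda_j)\le8^{-j}$ and $h_{j+1}\le h_j/8$. By the estimates above, the resulting function $G$ vanishes on $T\times\{0\}$. Near $(x_n,0)$, it equals $h_j^2$ times the function in the last column of the table.

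Put $q(y)=G(\sqrt\sigma\,y)$. Then $q$ is admissible and $A(T)\subseteq Q$, so $S=C=T$.

*Step 5. The algorithm generates $(x_n)$.* At every $x_n$ we have $\xi_n\ne0$ and $\zeta_n\ne0$. With $D_n=A^{-1}(Q_n)$, the projection formula for a half-space gives
$$\sigma f_n=\rho\,(I-P_{D_n}),\qquad \rho=\frac{\|\nabla_xG(x_n,0)\|^2}{\|\nabla G(x_n,0)\|^2}.$$
Thus $\rho=1$, except that $\rho=\rho_j$ at (M3) with $j\in J$. We use (3.7) and the notation $a,v$ of Lemma 3.4.

At (M1), $a$ points along $w_2$ and has length $(1+\delta_j)h_j$, while $v$ points along $w_1$ and has length $\varepsilon h_j$. Since $\delta_j=0$ exactly when $j\in J$, Lemma 3.4(iii) gives the prescribed move.

At (M2), at (M3) with $j\notin J$, and at (M5), we have $\langle a,v\rangle\ge0$, $\|a\|\le2h_j$ and $\|v\|\ge Lh_j$. For (M5) this follows from (3.6). Since $\mu L=2$, Lemma 3.4(i) gives the prescribed projection.

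In (M4) we have $a\perp v$ and $\|a\|\le2h_j\le3\mu/N_j\le\mu\|v\|$, so Lemma 3.4(i) applies again.

At (M3) with $j\in J$, the identity $\varphi=\varphi'$ on $[3,5]$ gives
$$a=\tfrac12\bigl(b_j-\operatorname{sgn}(r_j)e\bigr),$$
which is orthogonal to $v$. Lemma 3.4(ii) yields $x_{n+1}=x_n-v-|r_j|b_j+r_je$, as prescribed.

By induction, $(x_n)$ is the run of Algorithm 3.1. Its steps are $\sigma\beta$ at the moves (M1) with $j\notin J$, and $\sigma$ at all other moves. If $t$ is d.c.e., then $J$ can be taken decidable, and $(\tau_n)$ is computable.

Finally, replace $c$, $q$ and $x_0$ by $c(\cdot+x^\circ)$, $q(\cdot+Ax^\circ)$ and $x_0-x^\circ$. Since $x^\circ$ is computable, this is a computable problem. Its solution set is $[0,1]e$ and its limit is $te$. □

**Corollary 3.7.** *There is a computable problem in $\ell^2$ with $C=S=[0,1]e$ for which the limit of Algorithm 3.1 has degree $0''$. No computable sequence converges weakly to this limit.*

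*Proof.* Apply Theorem 3.6(a) to the number (2.1). If a computable sequence converged weakly to $t_{\rm Fin}e$, its first coordinates would converge to $t_{\rm Fin}$, which would then be $0'$-computable. □

The exact evaluation of (3.1) is essential in this construction. If equality never occurs in the tests of a nondegenerate run, then $(\tau_n)$ is computable, and Theorem 3.6(b) applies. When $S$ is not prescribed, however, the second jump does not depend on equality cases. It can be placed in the norm of the limit, an idea we take from Kreuzer [7].

**Theorem 3.8.** *A number $\alpha\ge0$ equals $\|x^*\|^2$ for some computable problem with $\mathcal H=\ell^2$ and a computable run if and only if $\alpha$ is a $\Sigma_2$ number. The problem can be chosen so that the run is nondegenerate and every first trial step satisfies (3.1) strictly. In particular, $x^*$ can have degree $0''$ with $\tau_n\equiv\sigma$.*

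*Proof.* Necessity is Theorem 3.5(iii). For sufficiency, fix an integer $B>\alpha$. By Lemma 2.1, $\alpha=\liminf_j\alpha_j$ for a computable rational sequence in $[0,B]$.

We first construct a sequence $(u^n)$ in $\ell^2$ in stages. At the start of stage $j$, an interval $(0,T_j]$ with $T_j>B$ is partitioned into finitely many intervals $I$ of the form $(\,\cdot\,,\cdot\,]$. Each $I$ has its own basis vector $b_I$, and the current point is $\sum_I\sqrt{|I|}\,b_I$. Initially $T_0=B+1$, and there is one interval.

In stage $j$, remove the intervals whose right endpoints exceed $\alpha_j$. Their union is $(a,T_j]$ for some $a\le B$. With $N=2^{j+4}(B+1)$, put
$$T_{j+1}=a+(T_j-a)\cos^{2N}\frac{\pi}{2N}.$$
Then $T_j-T_{j+1}\le2^{-j-2}$, so all the $T_j$ exceed $B$. Divide $(a,T_{j+1}]$ at the multiples of $2^{-j}$ in $(a,B]$, and give the new intervals basis vectors that have never been used. Let $b$ and $b'$ be the normalizations of $\sum\sqrt{|I|}\,b_I$ over the removed and the new intervals, respectively. The $N$-step turn from $b$ to $b'$ leads to the starting point of stage $j+1$.

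The last interval is always removed, and all other endpoints are rational. Hence $(u^n)$ is computable. It is bounded and has nonnegative coordinates. After a turn from $b$ to $b'$, we have $\langle b,u^k\rangle=0$ and $\langle b',u^k\rangle\ge0$ forever. Thus every inequality (2.4) remains true once imposed, that is,
$$\langle u^n-u^{n+1},u^k-u^{n+1}\rangle\le0\qquad(k>n).\tag{3.8}$$

Call an interval *permanent* if it is never removed. The sequence $(u^n)$ converges weakly to $u^*=\sum\sqrt{|I|}\,b_I$, summed over the permanent intervals. These are disjoint and lie in $(0,\alpha]$.

They also cover $(0,\alpha)$. Indeed, let $0<y<y'<\alpha$. For all large $j$ we have $\alpha_j>y'$ and $2^{-j}<y'-y$. From then on, the interval containing $y$ either is never removed or is replaced by one with right endpoint below $y'$, which is permanent. Consequently $\|u^*\|^2=\alpha$.

In $\mathcal H=\mathbb R\times\ell^2$, put
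$$x_n=(2^{-n},u^n),\qquad \ell_n(x)=\langle x_n-x_{n+1},x-x_{n+1}\rangle .$$
By (3.8), condition (2.3) holds with $\gamma_n=2^{-2n-3}$ and $\nu_n=n+2$. Let $c$ be the function given by Lemma 2.4. Let $A:\mathcal H\to\mathbb R$ be the first coordinate, and let $q(y)=y-2$. The weak limit $(0,u^*)$ satisfies $\ell_n\le-\gamma_n$ for all $n$, so it belongs to $S$.

We have $P_{C_n}x_n=x_{n+1}$ and $f_n(x_n)=f_n(x_{n+1})=0$. Hence the first trial step passes (3.1) strictly, and Algorithm 3.1 generates $(x_n)$. The run is nondegenerate and $\|x^*\|^2=\alpha$. The last assertion follows by taking $\alpha=t_{\rm Fin}$ and using Theorem 3.5(i). □

**Remark 3.9.** On the problem of Theorem 3.8, the methods of Yang [15] and of Qu and Xiu [9] generate the same sequence, since $f_n$ vanishes at all points where it is evaluated. Their limits can therefore have degree $0''$ as well.

Theorem 3.6 takes its extra jump from the step rule, and Theorem 3.8 takes it from the norm of a weak limit. One might expect a combination of the two to require three jumps. Theorem 3.5(i) shows that Wang's formula (1.2) excludes this.
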